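# A SHARP CONDITION FOR THE DISCRETIZATION OF CONTROLS IN NONLINEAR PARABOLIC BOUNDARY CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we ask when sufficient second order conditions guarantee that a control is a limit of local minimizers of discretized problems, if the control enters a parabolic boundary condition nonlinearly. The question comes from the last section of GOLDBERG and TRÖLTZSCH /9/.

Let $D\subset R^n$ be a bounded domain with $C^\infty$-boundary $\Gamma$. We put $\Sigma=(0,T)\times\Gamma$, write $\xi=(t,r)$ for its points, and $|A|$ for the measure of $A\subset\Sigma$. The data are numbers $\mu\ge0$, $u_1<u_2$, $t_i\in(0,T]$, $c_i$, functions $q,f_i\in L_\infty(D)$, $i=1,\dots,k$, and a function $b=b(\xi,x,u)$ on $\Sigma\times R^2$. The case $k=0$ is allowed. We suppose that $b$ is measurable in $\xi$ and of class $C^2$ in $(x,u)$. On bounded sets of $(x,u)$, $b$ and its derivatives up to order two are to be bounded and uniformly continuous in $(x,u)$, uniformly in $\xi$.

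The control problem (P) is:

Minimize
$$F(u)=\int_D(w(T,r)-q(r))^2dr+\mu\int_\Sigma u^2d\xi$$
subject to
$$w_t=\Delta w-w\ \text{ in } D,\qquad w(0)=0,\qquad \partial w/\partial n=b(\xi,w,u)\ \text{ on }\Gamma, \tag{1.1}$$
$$G_i(u):=\int_D f_i(r)w(t_i,r)dr-c_i\le0,\quad i=1,\dots,k,$$
$$u\in U_{ad}:=\{u\in L_\infty(\Sigma)\mid u_1\le u\le u_2\}.$$

In /9/, $b$ is linear in $u$, and this restriction is traced to the discretization of the controls. The distance from the solution $u_0$ to the discrete controls has to tend to zero (/9/, (5.1)), and the norm is chosen to suit the differentiability of the problem. This leaves two choices: the $L_\infty$-norm, which requires smoothness of $u_0$, or an integral norm together with linearity of $b$.

We show that the appropriate norm is determined by the way the basis functions overlap. We consider nonnegative, locally stable finite element bases with sum one, under the mesh assumptions of section 3, and impose the bounds on the coefficients. By a *nondegenerate solution* we mean a feasible control satisfying the regularity and second order conditions of section 2. The results are as follows.

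- We introduce a mesh-dependent norm $\|\cdot\|_h$ between $L_2$ and $L_\infty$. A nondegenerate solution which can be approximated in this norm is a limit of discrete local minimizers, with an error estimate, for any $b$ (Theorem 1).
- The condition is sharp for each individual $u_0$ lying far enough above $u_1$. If it fails, then $u_0$ is a nondegenerate solution of a problem with $b$ cubic in $u$, but not even a weak limit of discrete stationary points (Theorems 2 and 3).
- For discontinuous elements the condition always holds. For continuous elements on quasi-uniform meshes with bounded refinement ratio, it holds exactly when $u_0$ has vanishing mean oscillation (Theorem 4).
- The failure occurs with smooth data. For $b=u+u^3/3$, one state constraint at a time $t_1<T$ can produce a nondegenerate solution near which continuous splines in time have no stationary point on any fine grid (Theorem 5). There is a similar failure for the radiation law $b=u^4-w^4$ (Theorem 6).

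The solutions in the negative results are strict local minima in $L_\infty$, which is what second order conditions certify. They do not satisfy the minimum principle, and no failure is claimed for global minima.

## 2. The reduced programming problem and second order conditions

Let $p(t,r,r')$ be the Neumann kernel of $\Delta-1$. It is symmetric in $(r,r')$, has the integral $e^{-t}$ over $D$, and satisfies
$$0\le p(t,r,r')\le Ct^{-n/2}\exp\big(-|r-r'|^2/(Ct)\big),\quad 0<t\le T$$
(DAVIES /6/, ch. 3). Throughout, $C$ denotes generic constants and $\|\cdot\|_\nu$ an $L_\nu$-norm. With $t_0:=T$ we define
$$(Wf)(t,r)=\int_0^t\!\!\int_\Gamma p(t-s,r,r')f(s,r')\,dS_{r'}ds,\qquad Kf=Wf|_\Sigma,\qquad W_if=(Wf)(t_i).$$
A mild solution of (1.1) is $w=Wb(\cdot,x,u)$, where $x\in L_\infty(\Sigma)$ solves $x=Kb(\cdot,x,u)$. We need three facts.

(K1) For $\nu>n+1$, the operators $K$, $K^*$, $W_i$ are bounded from $L_\nu$ to $L_\infty$, by Hölder's inequality. Moreover, $W_i^*$ preserves positivity, and $W_i^*1=e^{t-t_i}\chi_{\{t<t_i\}}$.

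(K2) $K$ and $W_i$ are compact from $L_2$ to $L_2$. Indeed, by Schur's test the kernel $p(t,\cdot,\cdot)$ has norm at most $Ct^{-1/2}$ in $L_2(\Gamma)$ and in $L_\infty(\Gamma)$, and at most $Ct^{-1/4}$ from $L_2(\Gamma)$ to $L_2(D)$. Cutting off small $t$ therefore gives approximations in norm by Hilbert-Schmidt operators.

(K3) For $a\in L_\infty(\Sigma)$, the operators $I-Ka$, $I-aK$, $I-K^*a$ are invertible in $L_2$ and $L_\infty$, with bounds depending only on $\|a\|_\infty$. This is the Neumann series for weakly singular Volterra operators.

By (K3), a control has at most one bounded state. The following assumption is part of the definition of (P).

(A1) Each $u\in U_{ad}$ has a state $x(u)$, and $\sup_{u\in U_{ad}}\|x(u)\|_\infty<\infty$.

It is automatic if $b$ does not depend on $x$. Put $G_0=F$, $f_0=2(w(T)-q)$, $\mu_0=\mu$, and $\mu_i=0$ for $i\ge1$. With the derivatives of $b$ taken at $(\xi,x(u),u)$, define
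$$\varphi_i(u)=(I-K^*b_x)^{-1}W_i^*f_i,\qquad g_i(u)=2\mu_iu+\varphi_i(u)b_u,\qquad i=0,\dots,k.$$

**Lemma 1:** The $G_i$ are of class $C^2$ in an $L_\infty$-neighbourhood of $U_{ad}$. We have $G_i'(u)z=\int_\Sigma g_i(u)z$ and, with $v=(I-Kb_x)^{-1}K(b_uz)$,
$$G_i''(u)[z,z]=\int_\Sigma\big(2\mu_iz^2+\varphi_i(u)(b_{xx}v^2+2b_{xu}vz+b_{uu}z^2)\big), \tag{2.1}$$
where $2\|W_0(b_xv+b_uz)\|_2^2$ is to be added for $i=0$. For $u,\tilde u\in U_{ad}$ and fixed $\nu>n+1$,
$$\|\varphi_i(u)\|_\infty+\|g_i(u)\|_\infty\le C,\qquad |G_i''(u)[z,z]|\le C\|z\|_2^2, \tag{2.2}$$
$$\|x(u)-x(\tilde u)\|_\infty+\|\varphi_i(u)-\varphi_i(\tilde u)\|_\infty\le C\|u-\tilde u\|_\nu. \tag{2.3}$$
As a bounded form on $L_2$, $G_i''(u)$ depends continuously on $u\in L_\infty$.

**Proof:** By (K3), the implicit function theorem applies in $L_\infty$. The flux $\mathcal B(u)=b(\cdot,x(u),u)$ satisfies
$$(I-b_xK)\mathcal B'z=b_uz,\qquad (I-b_xK)\mathcal B''[z,z]=b_{xx}v^2+2b_{xu}vz+b_{uu}z^2.$$
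Transposition gives the formulas. Then (2.2) and the last assertion follow from (A1) and (K1-3).

Next, for some uniformly bounded function $a$,
$$(I-Ka)(x(u)-x(\tilde u))=K\big(b(\cdot,x(\tilde u),u)-b(\cdot,x(\tilde u),\tilde u)\big).$$
This proves (2.3) for $x$, and by (K1) the same bound for $f_0$. Marking the quantities belonging to $\tilde u$ by a tilde, we finally use
$$(I-K^*b_x)(\varphi_i-\tilde\varphi_i)=K^*((b_x-\tilde b_x)\tilde\varphi_i)+W_i^*(f_i-\tilde f_i).\qquad\#$$

In particular, on $U_{ad}$ the $G_i$ are Lipschitz continuous in $L_1$. Convergence of admissible controls in $L_2$ implies uniform convergence of $x$ and $\varphi_i$, and $L_2$-convergence of $g_i$.

Let $u_0$ be feasible. As in /9/, it is called regular if

(A2) there are $\bar u\in U_{ad}$ and $\sigma>0$ with $G_i(u_0)+G_i'(u_0)(\bar u-u_0)\le-2\sigma$, $i=1,\dots,k$.

For $\lambda\in R^k$ we put
$$L_\lambda=F+\sum_{i\ge1}\lambda_iG_i,\qquad H_\lambda(\xi,u)=\mu u^2+\Big(\varphi_0(u_0)+\sum_{i\ge1}\lambda_i\varphi_i(u_0)\Big)(\xi)\;b(\xi,x(u_0)(\xi),u).$$
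We suppress $\xi$, denote derivatives of $H_\lambda$ in $u$ by primes, and set $d_\lambda=H_\lambda'(u_0)$. The set $\Lambda$ of multipliers consists of all $\lambda\ge0$ with $\lambda_iG_i(u_0)=0$, $i=1,\dots,k$, and
$$d_\lambda(\xi)(u-u_0(\xi))\ge0\quad\forall u\in[u_1,u_2],\ \text{a.e. on }\Sigma. \tag{2.4}$$
Under (A2) it is compact, since inserting $\bar u$ gives $2\sigma\sum\lambda_i\le F'(u_0)(\bar u-u_0)$. By (2.1) and (K2),
$$L_\lambda''(u_0)[z,z]=\int_\Sigma H_\lambda''(u_0)z^2+R_\lambda(z), \tag{2.5}$$
where the quadratic form $R_\lambda$ is weakly sequentially continuous on $L_2$. If $b$ does not depend on $x$, then $R_\lambda\ge0$.

A direction $z\in L_2(\Sigma)$ is *critical* if $z\ge0$ where $u_0=u_1$, $z\le0$ where $u_0=u_2$, and $G_i'(u_0)z\le0$ for $i=0$ and all active $i$. Then $d_\lambda z=0$ a.e. for each $\lambda\in\Lambda$.

Second order conditions with two norms go back to IOFFE /10/ and MAURER /12/. We use a version of the kind studied by CASAS and MATEOS /4/.

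(SSC) $\Lambda\neq\emptyset$, and

(a) there are $\delta,\tau>0$ such that $H_\lambda''(u_0)\ge\delta$ a.e. on $\{|d_\lambda|\le\tau\}$, for every $\lambda\in\Lambda$;

(b) for each critical $z\ne0$ there is a $\lambda\in\Lambda$ with $L_\lambda''(u_0)[z,z]>0$.

A feasible $u_0$ with (A2) and (SSC) is a *nondegenerate solution*. We call it *coercive* if, in addition, the multiplier is unique and $L_\lambda''(u_0)$ is coercive on the whole of $L_2(\Sigma)$. A coercive solution satisfies in particular the condition (SOC) of /9/.

The first part of the next proof is the usual sufficiency argument. It shows that a nondegenerate solution is a strict local minimum in $L_\infty$.

**Lemma 2:** Let $u_0$ be a nondegenerate solution, and put
$$\Phi(u)=\max\{0,F(u)-F(u_0),G_1(u),\dots,G_k(u)\}.$$
There is a $\rho>0$ such that
$$\|u-u_0\|_2^2\le C\big(\Phi(u)+|\{|u-u_0|>2\rho\}|\big)\quad\forall u\in U_{ad}, \tag{2.6}$$
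and, for all $\lambda\in\Lambda$, almost all $\xi$, and all real $z$ with $|z|\le2\rho$,
$$\tfrac12|d_\lambda||z|+(H_\lambda'(u_0+z)-d_\lambda)z\ge\tfrac\delta2z^2. \tag{2.7}$$

**Proof:** We first show $\|u-u_0\|_2^2\le C\Phi(u)$ for all $u\in U_{ad}$ near $u_0$ in $L_\infty$. Otherwise there are $u_0+z_m\in U_{ad}$ with $\|z_m\|_\infty\to0$ and $\Phi(u_0+z_m)<\|z_m\|_2^2/m$. We may assume $\zeta_m=z_m/\|z_m\|_2\rightharpoonup\zeta$. By (2.2), $\zeta$ is critical.

Choose $\lambda$ by (b) if $\zeta\ne0$, and arbitrarily in $\Lambda$ otherwise. Let $a=H_\lambda''(u_0)$ on $\{|d_\lambda|\le\tau\}$ and $a=\delta$ elsewhere, so that $a\ge\delta$. For large $m$, (2.4) gives
$$2d_\lambda z_m+H_\lambda''(u_0)z_m^2\ge az_m^2 .$$
Since $L_\lambda(u_0+z_m)-L_\lambda(u_0)\le C\Phi(u_0+z_m)$, Taylor's formula and (2.5) yield
$$\limsup\int_\Sigma a\zeta_m^2+R_\lambda(\zeta)\le0 .$$
If $\zeta=0$, this implies $\delta\le0$. If $\zeta\ne0$, weak lower semicontinuity and $d_\lambda\zeta=0$ imply $L_\lambda''(u_0)[\zeta,\zeta]\le0$. Both are impossible.

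Now take $\rho$ small and any $u\in U_{ad}$. Replace $u$ by $u_0$ on $A=\{|u-u_0|>2\rho\}$. This changes $\Phi(u)$ and $\|u-u_0\|_2^2$ by at most $C|A|$, which proves (2.6).

Where $|d_\lambda|\le\tau$, (2.7) follows for small $\rho$ from (a) and the uniform continuity of $H_\lambda''$. Elsewhere its left side is at least $\tau|z|/2-Cz^2$, which suffices for small $\rho$. #

## 3. Discrete problems and their first order conditions

Let $h$ run through a null sequence. For each $h$ we are given a finite partition of $\Sigma$ into measurable *cells* $E$ of positive measure, and finitely many nonzero measurable functions $\psi_j\ge0$ with $\sum_j\psi_j=1$. By $N(E)$ we denote the set of $j$ for which $\psi_j$ does not vanish a.e. on $E$.

Two cells are *neighbours* if $N(E)\cap N(E')\ne\emptyset$. Let $\ell(E,E')$ be the distance in the resulting graph. The union of the cells of a connected component is a *block*. We assume, with $\kappa\ge1$ independent of $h$:

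(D1) $a_l^2|E|\le\kappa^2\int_E\psi_j\,(\sum_ma_m\psi_m)^2$ for all $E$, all $j,l\in N(E)$, and all real $a_m$.

(D2) The cells $E'$ with $\ell(E,E')\le m$ have total measure at most $\kappa(1+m)^\kappa|E|$, for all $E$ and $m$.

By (D1), each $v$ in the span $U^h$ of the $\psi_j$ has unique coefficients $a_j(v)$. We put
$$U^h_{ad}=\{v\in U^h\mid u_1\le a_j(v)\le u_2\ \ \forall j\}\subset U_{ad}.$$

(D3) Each $u\in U_{ad}$ is an $L_2$-limit of elements of $U^h_{ad}$.

Piecewise constants satisfy (D1-2) on arbitrary partitions, with $\kappa=1$. On quasi-uniform meshes, so do piecewise linear functions and piecewise polynomials in the Bernstein basis, continuous or not. Here (D1) is equivalence of norms on a reference element. The same applies to B-splines on uniform grids. Products of such bases in $t$ and in $r$ are admitted without any relation between the two step sizes. Condition (D3) holds whenever the diameters of the supports tend to zero. For piecewise constant and piecewise linear functions, $U^h_{ad}=U^h\cap U_{ad}$.

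The state equation may be solved inexactly. We admit $C^1$-functions $G_i^h$ on a neighbourhood of $U^h_{ad}$ in $U^h$ such that, with $\varepsilon_h\to0$,

(D4) $|G_i^h(u)-G_i(u)|\le\varepsilon_h$ and $|(G_i^h)'(u)z-G_i'(u)z|\le\varepsilon_h\|z\|_1$ for $u\in U^h_{ad}$, $z\in U^h$, $i=0,\dots,k$.

If only the control is discretized, then $G_i^h=G_i$ and $\varepsilon_h=0$. From now on (D1-4) are assumed. The discrete problem is
$$\text{minimize } G_0^h(u)\quad\text{subject to}\quad G_i^h(u)\le0,\ i=1,\dots,k,\quad u\in U^h_{ad}. \tag{P$_h$}$$
A feasible $u_h$ is *stationary* if there are $\pi_0,\dots,\pi_k\ge0$ with sum one such that $\pi_iG_i^h(u_h)=0$ for $i\ge1$ and
$$\sum_{i=0}^k\pi_i(G_i^h)'(u_h)(v-u_h)\ge0\quad\forall v\in U^h_{ad}.$$
By the Fritz John theorem, every local minimizer is stationary. The same definition and statement apply with a convex subset $V_h$ in place of $U^h_{ad}$.

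For a set $A$, an index $j$, and a block $B$ we write
$$|f|_A^2=\frac1{|A|}\int_Af^2,\qquad \langle f\rangle_j^2=\frac{\int_\Sigma f^2\psi_j}{\int_\Sigma\psi_j},\qquad [f]_B=\max_{E\subset B}|f|_E .$$
The norm and the distance on which our results rest are
$$\|f\|_h^2=\sum_B|B|\,[f]_B^2,\qquad \operatorname{dist}_h(u_0)=\min_{v\in U^h_{ad}}\|u_0-v\|_h. \tag{3.1}$$
Clearly $\|f\|_2\le\|f\|_h\le|\Sigma|^{1/2}\|f\|_\infty$.

Let $j,l\in N(E)$ and $v\in U^h$. From (D1) we obtain
$$|a_l(v)|\le\kappa|v|_E,\qquad |E|\le\kappa^2\int_E\psi_j^2. \tag{3.2}$$
Hence $N(E)$ has at most $\kappa^2$ elements. By (D2), $\int_\Sigma\psi_j\le2^\kappa\kappa|E|$. With $\bar\kappa^2=2^\kappa\kappa^3$ it follows that
$$|a_l(v)|\le\bar\kappa\langle v\rangle_j,\qquad \int_\Sigma\psi_j\le\bar\kappa^2\int_E\psi_j^2,\qquad |f|_E\le\bar\kappa\max_{m\in N(E)}\langle f\rangle_m. \tag{3.3}$$

**Lemma 3:** Let $u_0$ be feasible and regular. Let $V_h\subset U^h_{ad}$ be convex sets such that, for some $s_0\in(0,1]$, each function $u_0+s_0(u-u_0)$, $u\in U_{ad}$, is an $L_2$-limit of elements of $V_h$. Suppose that $u_h$ is stationary with respect to $V_h$ and $u_h\to u_0$ in $L_2$. Then for small $h$ there are $\lambda(h)\in\Lambda$ and numbers $\gamma_h\ge0$, $\gamma_h\to0$, with
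$$\int_\Sigma H_{\lambda(h)}'(u_h)(v-u_h)\ge-\gamma_h\|v-u_h\|_1\quad\forall v\in V_h. \tag{3.4}$$

**Proof:** Let $\pi$ be a cluster point of the multipliers $\pi^h$. By Lemma 1 and (D4) we may pass to the limit. This gives $\pi_iG_i(u_0)=0$ for $i\ge1$, and
$$\sum_{i=0}^k\pi_iG_i'(u_0)(u-u_0)\ge0\quad\forall u\in U_{ad}.$$
If $\pi_0=0$, the choice $u=\bar u$ yields $0\le-2\sigma$. Thus $\pi_0>0$ and $(\pi_i/\pi_0)_{i\ge1}\in\Lambda$.

This holds for every cluster point. Hence $\pi_0^h$ stays away from zero for small $h$, and there are $\lambda(h)\in\Lambda$ with $\pi_i^h/\pi_0^h-\lambda_i(h)\to0$. By (2.3),
$$\Big\|\sum_{i=0}^k(\pi_i^h/\pi_0^h)\,g_i(u_h)-H_{\lambda(h)}'(u_h)\Big\|_\infty\to0 .$$
Together with (D4) this proves (3.4). #

## 4. A necessary and sufficient condition for approximation

Approximation under second order conditions was studied by ALT /1/, and for one-dimensional parabolic boundary control by TRÖLTZSCH /14/. For ordinary differential equations which are nonlinear in the control, DONTCHEV /7/ treated Euler's method with a Riemann integrable optimal control. The finite element estimates of ARADA, CASAS and TRÖLTZSCH /2/ and of CASAS and TRÖLTZSCH /5/ concern equations which are linear in the control. The form of (4.1) below follows the abstract estimate of /5/.

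In our situation $u_0$ is only measurable and need not be a local minimum in $L_2$. Thus an $L_\infty$-ball around $u_0$ may contain no discrete control, while minimization over an $L_2$-ball may end on its boundary. We shall restrict the coefficients only in those blocks where $u_0$ is well approximated, and then show that these restrictions are inactive. For the latter step we adapt to variational inequalities the idea of exponential decay, known from the stability of $L_2$-projections (DOUGLAS, DUPONT and WAHLBIN /8/).

**Theorem 1:** Let $u_0$ be a nondegenerate solution of (P). There are $\theta,C>0$, depending only on (P), $u_0$, and $\kappa$, with the following property. If $v_h\in U^h_{ad}$ and $\|v_h-u_0\|_h\to0$, then for small $h$ the problem (P$_h$) has a local minimizer $u_h$ such that $\|u_h-u_0\|_h\to0$ and
$$\|u_h-u_0\|_2^2\le C(\eta_h+|S_h|),\qquad \eta_h=\|v_h-u_0\|_2^2+\sum_{i=0}^k|G_i'(u_0)(v_h-u_0)|+\varepsilon_h. \tag{4.1}$$
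Here $S_h$ is the union of the blocks with $[v_h-u_0]_B>\theta$, so that $|S_h|\le\theta^{-2}\|v_h-u_0\|_h^2$.

**Proof:** Take $\rho$ from Lemma 2. The number $\theta$ will be fixed at the end. We call the blocks outside $S_h$ good and put
$$V_h=\{v\in U^h_{ad}\mid |a_j(v-v_h)|\le\rho\ \text{ if } j\in N(E)\text{ and } E\text{ lies in a good block}\}.$$
This set contains $v_h+s(v-v_h)$ for all $v\in U^h_{ad}$ and $0\le s\le s_0:=\min\{1,\rho/(u_2-u_1)\}$. By (D3) it satisfies the hypothesis of Lemma 3.

*Step 1: Minimization over $V_h$.* Choose $\bar u_h\in U^h_{ad}$ with $\bar u_h\to\bar u$ in $L_2$, and let $\hat u_h=v_h+s(\bar u_h-v_h)$. For $i\ge1$ and small $h$, (2.2), (D4), and (A2) give
$$G_i^h(\hat u_h)\le(1-s)G_i(u_0)+s\big(G_i(u_0)+G_i'(u_0)(\bar u_h-u_0)\big)+C_1(\eta_h+s^2)\le-\sigma s+C_1(\eta_h+s^2).$$
Take $s=2C_1\eta_h/\sigma$, which tends to zero. For small $h$, $\hat u_h$ is then feasible, belongs to $V_h$, and satisfies $G_0^h(\hat u_h)\le F(u_0)+C\eta_h$. (For $k=0$ take $s=0$.)

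Hence $G_0^h$ has a minimizer $u_h$ over the feasible points of the compact set $V_h$, and $\Phi(u_h)\le C\eta_h$. On good blocks $|u_h-v_h|\le\rho$, so that
$$|\{|u_h-u_0|>2\rho\}|\le|S_h|+\rho^{-2}\|v_h-u_0\|_2^2 .$$
Now (2.6) gives (4.1). In particular $u_h\to u_0$ in $L_2$, and (3.4) holds. We write $H=H_{\lambda(h)}$ and $d=d_{\lambda(h)}$.

*Step 2: An estimate on each cell of a good block.* Put
$$y=u_h-v_h,\qquad e=v_h-u_0,\qquad z=y+e=u_h-u_0 .$$
The constants in this step do not depend on $\theta$ or $h$. Fix a cell $E_0$ in a good block $B$. For $E\subset B$, (3.2) and the definition of $V_h$ show that
$$m_E:=\max_{j\in N(E)}|a_j(y)|\le\min\{\rho,\ \kappa(|z|_E+|e|_E)\}. \tag{4.2}$$
With $\beta\in(0,1/2]$ let $\omega_E=(1-\beta)^{\ell(E,E_0)}$ for $E\subset B$, and $\omega_E=0$ otherwise. Put
$$\omega_j=\min\{\omega_E\mid j\in N(E)\},\qquad Y=\sum_j\omega_ja_j(y)\psi_j .$$
Cells sharing an index are neighbours, hence $(1-\beta)\omega_E\le\omega_j\le\omega_E$ for $j\in N(E)$. Each coefficient of $u_h-Y$ lies between those of $u_h$ and $v_h$. Thus $u_h-Y\in V_h$, and (3.4) gives
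$$\int_\Sigma H'(u_h)Y\le\gamma_h\rho\sum_E\omega_E|E|. \tag{4.3}$$

We estimate the integrand on a cell $E\subset B$. By (2.4), all terms of the two sums in
$$dY=\sum_j\omega_j\psi_j\,d\,(a_j(u_h)-u_0)-\sum_j\omega_j\psi_j\,d\,(a_j(v_h)-u_0)$$
are nonnegative. Therefore
$$dY\ge\omega_E\big(\tfrac12|d||z|-|d||e|\big).$$
For $P=H'(u_h)-d$ we have $|P|\le C|z|$. Since $|Y-\omega_Ez|\le\omega_E(\beta m_E+|e|)$,
$$PY\ge\omega_E\big(Pz-C|z|(\beta m_E+|e|)\big).$$
Furthermore,
$$\tfrac12|d||z|+Pz\ge\tfrac\delta2z^2-C|e|\quad\text{a.e. on } E .$$
Where $|z|\le2\rho$, this follows from (2.7). Elsewhere $|e|>\rho\ge|y|$, so that $|z|\le2|e|$, and it follows from $|Pz|\le Cz^2$ and $|z|\le u_2-u_1$.

We combine these inequalities, integrate over $E$, and use (4.2):
$$\int_EH'(u_h)Y\ge\omega_E|E|\Big(\big(\tfrac\delta2-C_2\beta\big)|z|_E^2-C_2|e|_E\Big).$$
Here $C_2$ is independent of $\beta$. Fix $\beta$ with $C_2\beta\le\delta/4$. By (D2),
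$$\sum_E\omega_E|E|\le|E_0|\sum_{m\ge0}\kappa(1+m)^\kappa(1-\beta)^m=C|E_0| .$$
Summing over $E$, using (4.3), and keeping only the positive term of $E_0$, we arrive at
$$|z|_{E_0}^2\le C_3([e]_B+\gamma_h). \tag{4.4}$$

*Step 3: Conclusion.* Fix $\theta$ with $\kappa(\sqrt{2C_3\theta}+\theta)<\rho$. For small $h$ we have $\gamma_h\le\theta$. Then (4.2) and (4.4) give $m_{E_0}<\rho$ for every cell of every good block. Thus $V_h$ is a neighbourhood of $u_h$ in $U^h_{ad}$, and $u_h$ is a local minimizer of (P$_h$). Finally, (4.4) and the Cauchy-Schwarz inequality give $\|z\|_h^2\le C(\|e\|_h+\gamma_h+|S_h|)\to0$. #

We turn to the converse. It rests on a chain reaction: a coefficient at the lower bound forces its neighbours to the lower bound. This resembles the propagation of fronts in bistable lattices (KEENER /11/), although no result of that theory is used. We need some room below $u_0$:
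$$m_0:=\bar a-u_1-\bar\kappa\|u_0-\bar a\|_\infty>0\quad\text{for some constant }\bar a. \tag{4.5}$$
For any given bounded $u_0$ this holds once $u_1$ is low enough. It implies $u_0\ge u_1+m_0$.

**Theorem 2:** Let $\mu>0$, $\theta>0$, and let $u_0\in U_{ad}$ satisfy (4.5). There is a problem (P) with $k=0$, constant $q$, and $b$ independent of $x$ and cubic in $u$, such that:

(i) $u_0$ is a coercive solution, with $F'(u_0)=0$ and $F''(u_0)[z,z]\ge2\mu\|z\|_2^2$.

(ii) If $\varepsilon_h\le1$ and $u_h$ is stationary for (P$_h$), then on each block $B$ either $u_h\equiv u_1$ or $[u_h-u_0]_B\le\theta$.

**Proof:** For $Q\ge1$ put
$$q=-Q,\qquad\phi(t)=2Qe^{t-T},\qquad b(\xi,u)=\frac13(u-u_0(\xi))^3-\frac{2\mu u_0(\xi)}{\phi(t)}(u-u_0(\xi)).$$
The state of $u_0$ is zero, and $\varphi_0(u_0)=\phi$ by (K1). Hence $d=0$ and $H''(u_0)=2\mu$, and (i) follows from (2.5).

On $\Sigma\times[u_1,u_2]$, $b$ is bounded independently of $Q$. For large $Q$ we thus have $|w(T)|\le Q/2$ for all $u\in U_{ad}$. By (K1), $\phi/2\le\varphi_0(u)\le3\phi/2$. With $M=\max\{|u_1|,|u_2|\}$ this gives
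$$g_0(u)\ge Qe^{-T}(u-u_0)^2-5\mu M .$$
Put $\vartheta^2=e^T(5\mu M+1)/Q$, and increase $Q$ until $\bar\kappa\vartheta<\min\{m_0,\theta\}$.

Let $u_h$ be stationary, and call $j$ free if $a_j(u_h)>u_1$. For free $j$ we have $(G_0^h)'(u_h)\psi_j\le0$. By (D4) and the last inequality,
$$\langle u_h-u_0\rangle_j\le\vartheta. \tag{4.6}$$
If $j,l\in N(E)$ and $j$ is free, then (3.3), applied to $u_h-\bar a$, yields
$$|a_l(u_h)-\bar a|\le\bar\kappa(\vartheta+\|u_0-\bar a\|_\infty)<\bar a-u_1 .$$
Thus $l$ is free as well. Consequently, in a block either no index is free or all are. In the first case $u_h\equiv u_1$ on the block. In the second, (4.6) and (3.3) give $[u_h-u_0]_B\le\bar\kappa\vartheta\le\theta$. #

**Theorem 3:** Fix $D$, $T$, $\mu>0$, the bounds, and bases with (D1-3), and let only the control be discretized. For $u_0\in U_{ad}$ with (4.5), the following are equivalent:

(i) $\operatorname{dist}_h(u_0)\to0$.

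(ii) In every problem (P) of which $u_0$ is a nondegenerate solution, $u_0$ is the $L_2$-limit of local minimizers of (P$_h$).

(iii) In every problem (P) with $k=0$ and $b$ cubic in $u$, of which $u_0$ is a coercive solution, $u_0$ is the weak $L_2$-limit of stationary points of (P$_h$).

**Proof:** By Theorem 1, (i) implies (ii), and (ii) clearly implies (iii).

Suppose that $\operatorname{dist}_h(u_0)\ge\alpha>0$ for infinitely many $h$. Take the problem of Theorem 2 and any stationary $u_h$. Let $S$ be the union of the blocks on which $u_h\equiv u_1$. For these $h$,
$$\alpha^2\le\|u_h-u_0\|_h^2\le\theta^2|\Sigma|+(u_2-u_1)^2|S|,\qquad \int_\Sigma(u_0-u_h)\ge m_0|S|-\theta|\Sigma| .$$
If $\theta$ is chosen small enough, the last integral is bounded below by a positive constant. So (iii) fails. #

## 5. Discontinuous and continuous controls

For discontinuous elements each block is a single cell, and $\|\cdot\|_h=\|\cdot\|_2$. By (D3), Theorem 1 then applies to every nondegenerate solution. Neither linearity of $b$ nor smoothness of $u_0$ is needed.

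For piecewise constants, let $\Pi_h$ be the operator of cell averages, and take $v_h=\Pi_hu_0$. By orthogonality, (4.1) yields
$$\|u_h-u_0\|_2\le C\Big(\|u_0-\Pi_hu_0\|_2+\sum_{i=0}^k\|g_i(u_0)-\Pi_hg_i(u_0)\|_2+\varepsilon_h^{1/2}\Big).$$

For continuous elements we add the usual assumption of quasi-uniformity:

(D5) The cells and the supports of the $\psi_j$ have diameter at most $\kappa h$, the cells satisfy $|E|\ge h^n/\kappa$, and the $\psi_j$ have the Lipschitz constant $\kappa/h$ on $\Sigma$. The values of $h$ decrease, and the quotient of two consecutive values is bounded.

By a ball we mean the intersection of $\Sigma$ with a Euclidean ball centred in $\Sigma$. For radius $\varrho\le1$ its measure is comparable to $\varrho^n$. Put
$$\operatorname{osc}(f,\varrho)=\sup_A\ \min_{a\in R}|f-a|_A,$$
where $A$ runs through the balls of radius $\varrho$. A bounded $f$ has *vanishing mean oscillation*, $f\in VMO$, if $\operatorname{osc}(f,\varrho)\to0$ as $\varrho\to0$. This class is due to SARASON /13/. Its use as a substitute for continuity is familiar from degree theory, see BREZIS and NIRENBERG /3/.

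**Theorem 4:** Assume (D1), (D2), (D5), and let only the control be discretized. For $u_0\in L_\infty(\Sigma)$ the following are equivalent:

(i) $u_0\in VMO$.

(ii) In every problem (P), with any bounds, of which $u_0$ is a nondegenerate solution, $u_0$ is the $L_2$-limit of local minimizers of (P$_h$).

If $u_0\notin VMO$ and $\Gamma$ is connected, then $u_0$ is a coercive solution of a problem with $b$ cubic in $u$ and $u_1<\operatorname{ess\,inf}u_0$, for which $u_h\equiv u_1$ is the only stationary point of (P$_h$) for infinitely many $h$.

**Proof:** Since the supports shrink, (D3) holds for all bounds. The characteristic function of a block is a.e. a sum of functions $\psi_j$, which are continuous. Up to a null set, a block is therefore a union of components of $\Sigma$. Thus $\|f\|_h$ is equivalent to $\max_E|f|_E$, uniformly in $h$. We claim that, for any bounds with $u_0\in U_{ad}$,
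$$\operatorname{dist}_h(u_0)\to0\quad\Longleftrightarrow\quad u_0\in VMO. \tag{5.1}$$

Let $u_0\in VMO$, and define $v_h\in U^h_{ad}$ by $a_j(v_h)=\int u_0\psi_j/\int\psi_j$. A cell $E$ and the supports of the $\psi_j$, $j\in N(E)$, lie in a ball $A$ of radius $3\kappa h$, and $|A|\le C|E|$. Let $a$ be the mean of $u_0$ over $A$. By (3.2), $|a_j(v_h)-a|\le C|u_0-a|_A$ for $j\in N(E)$. Hence
$$|u_0-v_h|_E\le C\operatorname{osc}(u_0,3\kappa h),$$
which tends to zero uniformly in $E$.

Conversely, let $v_h\in U^h_{ad}$ and $\|u_0-v_h\|_h\to0$. At most $\kappa^2$ basis functions are nonzero at a point, so $v_h$ has the Lipschitz constant $C/h$. Fix $M\ge1$. For a ball $A$ of small radius $\varrho$ choose $h$ with $M\varrho\le h\le CM\varrho$. The cells meeting $A$ have total measure at most $Ch^n$. Therefore
$$\min_a|u_0-a|_A\le C\varrho/h+|u_0-v_h|_A\le C/M+CM^{n/2}\|u_0-v_h\|_h .$$
Letting first $\varrho\to0$ and then $M\to\infty$, we obtain (5.1).

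Now (i) implies (ii) by Theorem 1. If (i) fails, choose bounds with (4.5) and apply Theorem 3.

If in addition $\Gamma$ is connected, then $\Sigma$ is the only block. Take $\theta$ with $\theta|\Sigma|^{1/2}<\limsup\operatorname{dist}_h(u_0)$. For infinitely many $h$ the second alternative in Theorem 2 (ii) is impossible. A stationary point exists, since (P$_h$) has a global minimizer. #

**Remarks:**

(i) By Poincaré's inequality, bounded functions in $W^1_n(\Sigma)$ belong to $VMO$. For $n\ge2$ the exponent $n$ is sharp in Theorem 4. Take a function which is smooth except at one point, near which it is nonconstant and homogeneous of degree zero in local coordinates. It lies in $W_p^1(\Sigma)$ for all $p<n$, but not in $VMO$. Thus a single singular point can drive all discrete stationary points to the lower bound on the whole of $\Sigma$.

(ii) Take product elements with shrinking supports which are discontinuous in time and continuous in space. Each block lies in one time slab, hence $\|f\|_h\le|\Gamma|^{1/2}\|f\|_{L_2((0,T),C(\Gamma))}$. By mollification in time, $\operatorname{dist}_h(u_0)\to0$ for every admissible $u_0\in L_2((0,T),C(\Gamma))$. For these elements jumps in time do no harm.

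## 6. Two examples with smooth data

In Theorem 2 the irregularity of $u_0$ is built into $b$. But a state constraint at $t_1<T$ makes the adjoint state jump even if all data are smooth. We show that this alone can destroy convergence. A different failure, caused by imposing the bounds on the coefficients in an unsuitable basis, was described by D. and G. WACHSMUTH /15/. In the following example all discrete controls satisfy the bounds, and the bounds are inactive at $u_0$.

**Theorem 5:** Let $0<t_1<T$ and $0<\eta<\min\{t_1,1/(44\bar\kappa^4)\}$. Take
$$b=u+\tfrac13u^3,\qquad\mu=1,\qquad k=1,\qquad f_1=-1,\qquad u_1=-\eta,\qquad u_2=2 .$$
There are $q\in C^\infty(\bar D)$ and $c_1\in R$ such that (P) has a coercive solution $u_0$ with $0\le u_0<1$, which depends only on $t$ and is smooth apart from one jump at $t_1$, and for which the following holds.

Consider a discretization satisfying (D1-4) with product cells and $\psi_{(l,m)}=\alpha_l(t)\beta_m(r)$. Let the $\alpha_l$ be the hat functions, or the B-splines of a fixed degree $\ge1$ with simple interior knots, on grids which contain $t_1$ and whose step tends to zero. Then there is an $\varepsilon>0$ such that, for all small $h$, (P$_h$) has no stationary point with $\|u_h-u_0\|_2<\varepsilon$.

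**Proof:** Put
$$\phi=(1-\eta)e^{t-t_1}\chi_{\{t<t_1\}},\qquad u_0=\frac{\phi}{1+\sqrt{1-\phi^2}},$$
so that $2u_0=\phi(1+u_0^2)$. With the state $w_0$ of $u_0$, let $q=w_0(T)$ and $c_1=-\int_Dw_0(t_1)$. The flux vanishes after $t_1$, hence $q$ is smooth.

We have $G_1(u_0)=0$, $\varphi_0(u_0)=0$, and $\varphi_1=-e^{t-t_1}\chi_{\{t<t_1\}}$. For $\lambda=1-\eta$,
$$H'(u)=2u-\phi(1+u^2),\qquad d=0,\qquad H''(u_0)=2-2\phi u_0\ge2\eta .$$
The multiplier is unique, because the bounds are inactive and $g_1(u_0)\neq0$. Condition (A2) holds with $\bar u=2$. By (2.5), $u_0$ is a coercive solution.

For $t_1-\eta<t<t_1$ we have $1-2\eta\le\phi\le1$. Thus, for $u\in[u_1,u_2]$,
$$-(1-u)^2\le H'(u)\le-(1-u)^2+10\eta\quad(t_1-\eta<t<t_1),\qquad H'(u)=2u\quad(t>t_1). \tag{6.1}$$

Suppose the assertion is false. Then stationary points $u_h$ converge to $u_0$ along a subsequence. Write $a_j=a_j(u_h)$. Lemma 3 with $V_h=U^h_{ad}$ shows that, for small $h$,
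$$a_j<2\ \Rightarrow\int H'(u_h)\psi_j\ge-\eta\int\psi_j,\qquad a_j>-\eta\ \Rightarrow\int H'(u_h)\psi_j\le\eta\int\psi_j. \tag{6.2}$$
Number the $\alpha_l$ from left to right, and let $l_0,\dots,l_1$ be the indices of those supported in $[t_1-\eta,t_1]$.

Assume that $a_j<2$ for some $j=(l,m)$ with $l_0\le l\le l_1$. By (6.1) and (6.2), $\langle u_h-1\rangle_j^2\le11\eta$. Put $\zeta=11\bar\kappa^2\eta\le1/4$. By (3.3), each cell $E$ with $j\in N(E)$ satisfies
$$|a_{j'}-1|^2\le\zeta\quad\forall j'\in N(E),\qquad\text{hence}\quad|u_h-1|^2\le\zeta\ \text{ on } E. \tag{6.3}$$
Consecutive B-splines overlap, so that $1/2\le a_{(l+1,m)}\le3/2$. By induction, (6.3) holds for $j=(l_1,m)$, and the index $j^*=(l_1+1,m)$ has $a_{j^*}\ge1/2$.

The support of $\alpha_{l_1}$ ends at $t_1$, and that of $\alpha_{l_1+1}$ one step later. The part of the support of $\psi_{j^*}$ before $t_1$ lies in the support of $\psi_{(l_1,m)}$. There $H'(u_h)\ge-\zeta$, by (6.1) and (6.3). After $t_1$,
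$$H'(u_h)=2u_h\ge2(a_{j^*}\psi_{j^*}-\eta)\ge\psi_{j^*}-\zeta .$$
Let $E$ be a cell after $t_1$ with $j^*\in N(E)$. From (6.2) and (3.3),
$$\eta\int\psi_{j^*}\ge\int H'(u_h)\psi_{j^*}\ge\int_E\psi_{j^*}^2-\zeta\int\psi_{j^*}\ge(\bar\kappa^{-2}-\zeta)\int\psi_{j^*}.$$
This gives $1\le12\bar\kappa^4\eta$, contrary to the choice of $\eta$.

Hence $a_{(l,m)}=2$ for all $m$ and all $l_0\le l\le l_1$. For small $h$ it follows that $u_h=2$ on $(t_1-2\eta/3,\,t_1-\eta/3)\times\Gamma$. As $u_0<1$, this contradicts $u_h\to u_0$. #

Our last example is the radiation law. In /9/ it is made linear by taking $u^4$ as the control. If $u$ itself is penalized and discretized, the same obstruction appears.

**Theorem 6:** Let $b=u^4-x^4$, $[u_1,u_2]=[0,1]$, $q=2$, and $k=0$. There is a $\mu_*>0$, depending only on $D$, $T$, and $\kappa$, such that for $0<\mu\le\mu_*$ the characteristic function $\chi_A$ of every measurable $A\subset\Sigma$ is a nondegenerate solution. If $\Sigma$ is a single block and $\varepsilon_h\le2\mu$, then every stationary point of (P$_h$) satisfies
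$$\|u_h-\chi_A\|_2^2\ge\min\{|\Sigma\setminus A|,\ |A|/4\}.$$

**Proof:** The comparison principle gives $0\le w\le1$, so (A1) holds. The function $-\varphi_0(u)$ is the trace of the solution of the backward equation with final value at least 2 and Robin coefficient $4x^3\in[0,4]$. The first Robin eigenfunction for the coefficient 4 is positive on $\bar D$. Comparison with the solution generated by a small multiple of it gives $\varphi_0(u)\le-\phi_*$ for all $u\in U_{ad}$, with $\phi_*=\phi_*(D,T)>0$. Put $\mu_*=\phi_*/(2\bar\kappa)^3$.

For $u_0=\chi_A$ we have $d\le2\mu-4\phi_*\le-2\phi_*$ on $A$. Outside $A$ we have $d=0$ and $H''(u_0)=2\mu$. A critical $z$ vanishes on $A$, so that $b_uz=0$ and $F''(u_0)[z,z]=2\mu\|z\|_2^2$. Thus (SSC) holds.

Let $u_h$ be stationary and $a_j(u_h)<1$. Since $g_0(u_h)\le2\mu-4\phi_*u_h^3$, we obtain
$$4\phi_*\int u_h^3\psi_j\le(2\mu+\varepsilon_h)\int\psi_j .$$
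By Hölder's inequality, $\langle u_h\rangle_j\le(\mu/\phi_*)^{1/3}$. By (3.3), $a_l(u_h)\le1/2$ whenever $j,l\in N(E)$ for some $E$. This spreads through the block. Hence either $u_h\equiv1$, or $u_h\le1/2$ on $\Sigma$. #

In both examples, Theorem 1 shows that piecewise constant controls do recover the solutions in question.

## REFERENCES

/1/ ALT, W.: On the approximation of infinite optimization problems with an application to optimal control problems. Appl. Math. Optimization 12 (1984), 15-27.

/2/ ARADA, N., CASAS, E., and F. TRÖLTZSCH: Error estimates for the numerical approximation of a semilinear elliptic control problem. Comput. Optim. Appl. 23 (2002), 201-229.

/3/ BREZIS, H., and L. NIRENBERG: Degree theory and BMO. Part I: Compact manifolds without boundaries. Selecta Math. (N.S.) 1 (1995), 197-263.

/4/ CASAS, E., and M. MATEOS: Second order optimality conditions for semilinear elliptic control problems with finitely many state constraints. SIAM J. Control Optimization 40 (2002), 1431-1454.

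/5/ CASAS, E., and F. TRÖLTZSCH: A general theorem on error estimates with application to a quasilinear elliptic optimal control problem. Comput. Optim. Appl. 53 (2012), 173-206.

/6/ DAVIES, E.B.: Heat kernels and spectral theory. Cambridge University Press, Cambridge 1989.

/7/ DONTCHEV, A.L.: An a priori estimate for discrete approximations in nonlinear optimal control. SIAM J. Control Optimization 34 (1996), 1315-1328.

/8/ DOUGLAS, J., Jr., DUPONT, T., and L. WAHLBIN: The stability in $L^q$ of the $L^2$-projection into finite element function spaces. Numer. Math. 23 (1975), 193-197.

/9/ GOLDBERG, H., and F. TRÖLTZSCH: Second order optimality conditions for nonlinear parabolic boundary control problems. In: Optimal Control of Partial Differential Equations, Lecture Notes in Control and Information Sciences, Vol. 149, Springer, Berlin 1991.

/10/ IOFFE, A.D.: Necessary and sufficient conditions for a local minimum 3: Second order conditions and augmented duality. SIAM J. Control Optimization 17 (1979), 266-288.

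/11/ KEENER, J.P.: Propagation and its failure in coupled systems of discrete excitable cells. SIAM J. Appl. Math. 47 (1987), 556-572.

/12/ MAURER, H.: First and second order sufficient optimality conditions in mathematical programming and optimal control. Math. Programming Study 14 (1981), 163-177.

/13/ SARASON, D.: Functions of vanishing mean oscillation. Trans. Amer. Math. Soc. 207 (1975), 391-405.

/14/ TRÖLTZSCH, F.: Approximation of nonlinear parabolic boundary control problems by the Fourier method - convergence of optimal controls. Optimization 22 (1991), 83-98.

/15/ WACHSMUTH, D., and G. WACHSMUTH: How not to discretize the control. arXiv:1603.07099 (2016).
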